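# The critical dimension of nonparametric bootstrap prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed regular model, bagging the maximum likelihood plug-in density lowers the Kullback–Leibler risk at order $N^{-2}$, where $N$ is the sample size. We ask how many parameters a model can have before this gain becomes a loss. For the $d$-dimensional normal model with unknown mean and known covariance, and all sufficiently large $N$, bagging lowers the risk if $d\le N+2$ and raises it if $d\ge N+3$. In the same model, resamples of size $N+d$ are asymptotically optimal among all data-independent random weights that sum to one, at every growth rate of $d$. They recover the fraction $N/(N+d)$ of the gain of the parametric bootstrap. For products of $d=O(N)$ smooth $r$-parameter models with compact parameter sets, resampling whole observations costs asymptotically $r^2d(d-1)/(4N^3)$ more than resampling the factors separately. For exponential family factors, the critical ratio $d/N$ is therefore $H/(2r^2)$, where $H$ is their average squared mixture mean curvature.

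*Keywords:* bagging; bootstrap predictive distribution; high dimension; information geometry; Kullback–Leibler divergence; replica method

## 1. Introduction

Let $x_1,\dots,x_N$ and a future observation $x_{N+1}$ be independent with density $p(x;\omega)$. A predictive density $q$, built from the first $N$ observations, has risk

$$R(q)=\mathrm E\log\frac{p(x_{N+1};\omega)}{q(x_{N+1})}$$

(Aitchison 1975). The estimative density is $\hat p=p(\cdot\,;\hat\omega)$, where $\hat\omega$ is the maximum likelihood estimator (MLE). We call $R(\hat p)-R(q)$ the *gain* of $q$.

Harris (1989) and Fushiki *et al.* (2004) studied the average of $\hat p$ over parametric bootstrap samples. Fushiki *et al.* (2005) used nonparametric bootstrap samples, as in Breiman's (1996) bagging. Their Theorem 4 states that, in a fixed regular model, the gain is

$$\frac{H(\omega)}{8N^2}+o(N^{-2}),\qquad H(\omega)=\int\frac1p\Big\{g^{ab}\big(\partial_a\partial_bp-\overset{\mathrm m}{\Gamma}{}^{c}_{ab}\,\partial_cp\big)\Big\}^2\mathrm dx. \tag{1}$$

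Here $(g^{ab})$ is the inverse Fisher information, $\overset{\mathrm m}{\Gamma}$ is the mixture connection, and repeated indices are summed. The quantity $H$ is the squared mixture mean curvature of Komaki (1996). The parametric bootstrap has the same gain to this order.

Since $H$ is additive over independent components, (1) suggests that bagging becomes more useful as components are added. We show that this holds only up to a critical dimension, and we find that dimension. For the normal mean model we determine it as an exact integer for large $N$ (Theorem 6), and we find the asymptotically best data-independent resampling scheme (Theorem 7). For smooth product models with $O(N)$ factors, we show that the loss has a form that does not depend on the model (Theorem 8).

The closest earlier observation is due to Fushiki (2010), who reported poor performance of both plug-in and bootstrap prediction on data sets with nearly as many parameters as observations. Fushiki (2005) treated misspecified models of fixed dimension. In high dimensions, El Karoui and Purdom (2018) studied bootstrap inference for regression, and Patil *et al.* (2023) studied bagged point predictors under squared error. Buja and Stuetzle (2006) treated the resample size as a free parameter, as did Huggins and Miller (2019, 2023) for bagged posteriors. These works do not determine the sign of the gain in growing dimension.

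We compute the expectation of a logarithm from integer moments. This is the idea of the replica method (Mézard *et al.* 1987), which Malzahn and Opper (2003) applied to bootstrap averages. In our setting it can be justified by an elementary lemma.

Section 2 defines the predictive distributions, and Section 3 prepares the expansions. The risks are evaluated in Section 4. Examples and a discussion follow in Sections 5 and 6.

## 2. Weighted bootstrap predictive distributions

For a weight vector $w=(w_1,\dots,w_N)$, let $\hat\omega_w$ maximize $\sum_iw_i\log p(x_i;\omega)$. Ties are broken lexicographically. The uniform vector $\bar w$ gives the MLE. Put $u=w-\bar w$ and $U=|u|^2$.

**Definition.** *Let $Mw$ be the vector of counts in $M$ uniform draws with replacement from $\{1,\dots,N\}$, made independently of the data. The bootstrap predictive density with resample size $M$ is*

$$p_M^*(x)=\mathrm E_w\,p(x;\hat\omega_w),$$

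*where $\mathrm E_w$ averages over the weights only. Its gain is denoted by $G_M$.*

The nonparametric bootstrap predictive density of Fushiki *et al.* (2005) is $p_N^*$.

Throughout, $n=N-1$, $\epsilon=1/N$ and $s=1+\epsilon$. We write $Y=O_*(a)$ if $\|Y\|_m=O(a)$ for each fixed $m$, where $\|\cdot\|_m$ is the $L^m$ norm. The symbol $O(N^{-\infty})$ denotes a quantity smaller than every power of $1/N$.

## 3. Asymptotic expansions by moments

### 3.1. Moments of the bootstrap weights

Let $u_1,\dots,u_k$ be independent copies of $u$, with $k$ fixed. Define

$$Q_{ab}=u_a^{\mathsf T}u_b,\qquad \tau=\mathrm EU=\frac n{NM},\qquad \Theta=Q-\tau I.$$

**Lemma 1.** *The following hold uniformly in $M\ge N$.*

(a) *Every joint cumulant of order $l\ge2$ of entries of $\Theta$ is $O(M^{-l}N^{1-l})$. Consequently $\Theta_{ab}=O_*(M^{-1}N^{-1/2})$.*

(b) *The entries $\Theta_{ab}$, $a\le b$, are centred and uncorrelated, and*

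$$\mathrm E\Theta_{12}^2=\frac n{(NM)^2},\qquad \mathrm E\Theta_{11}^2=\frac{2n(1-1/M)}{(NM)^2},$$

$$\mathrm E\Theta_{12}^3=\frac{n(N-2)}{N^3M^4},\qquad \mathrm E\,\Theta_{12}\Theta_{23}\Theta_{31}=\frac n{(NM)^3}.$$

(c) *$\mathrm Ee^{MU/4}=O(1)$. If $M=N$, then $\mathrm Ee^{CN|w|^2}=O(1)$ for every fixed $C$.*

**Proof.** Let $I_{ai}$ be the $i$th draw in the $a$th resample, and put $J(j,j')=1\{j=j'\}-1/N$. Then

$$\Theta_{ab}=M^{-2}\sum_{i,i':\,(a,i)\ne(b,i')}J(I_{ai},I_{bi'}).$$

Regard each draw as a vertex and each summand as an edge. The joint cumulant of $l$ edges vanishes if their multigraph is disconnected. It also vanishes if some vertex has degree one, because $J$ is centred in each argument. The remaining multigraphs are connected and have $V\le l$ vertices.

We have $|J|\le1$ and $\mathrm E|J(I_{11},j)|\le2/N$. Hence the absolute moment of a set of edges is at most $(2/N)^\rho$, where $\rho$ is the number of edges in a spanning forest of the set. Over any partition of a connected multigraph, these numbers add up to at least $V-1$. Its cumulant is therefore $O(N^{1-V})$. There are $O(M^V)$ such multigraphs, and $M\ge N$, so (a) follows.

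With two or three edges, only double edges, triple edges and triangles contribute. Their moments are $n/N^2$, $n(N-2)/N^3$ and $n/N^3$, respectively. This gives (b).

Changing one draw changes $|u|$ by at most $\sqrt2/M$, and $\mathrm E|u|\le M^{-1/2}$. The bounded differences inequality (McDiarmid 1989) gives $\Pr(|u|>M^{-1/2}+t)\le e^{-Mt^2}$, which proves the first part of (c).

For the second part, let $K$ be binomial with parameters $N$ and $1/N$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), and $K\le N$. Thus

$$\mathrm Ee^{CN|w|^2}\le\big(\mathrm Ee^{CK^2/N}\big)^N\le\big(1+CN^{-1}\mathrm EK^2e^{CK}\big)^N=O(1).\qquad\square$$

### 3.2. From moments to risks

Write $\log^-z=\max(-\log z,0)$.

**Lemma 2.** *Let $Z>0$ be a random variable, $P$ a polynomial of degree less than $2l$, and $0<\eta\le1$. Suppose that $|\mathrm EZ^k-P(k)|\le\eta$ for $k=0,\dots,2l$, and that $\|\log^-Z\|_m\le C$ for some $m>1$. Then*

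$$\mathrm E\log Z=P'(0)+O(\eta^{1-1/m}),$$

*with a constant depending only on $l$ and $C$.*

**Proof.** Let $\mathsf D$ be the forward difference operator. For $j\le2l$, we have $\mathrm E(Z-1)^j=\mathsf D^jP(0)+O(\eta)$. In particular $\mathrm E(Z-1)^{2l}=O(\eta)$, so $\Pr(Z<1/2)=O(\eta)$. For all $z>0$,

$$\Big|\log z-\sum_{j=1}^{2l-1}\frac{(-1)^{j-1}}j(z-1)^j\Big|\le C_l(z-1)^{2l}+1\{z<1/2\}\log^-z .$$

Take expectations and apply Hölder's inequality to the last term. Newton's formula $P'(0)=\sum_{j=1}^{2l-1}(-1)^{j-1}\mathsf D^jP(0)/j$ completes the proof. □

**Lemma 3.** *Let $p_0$ be the true density and $\lambda>0$. Suppose that two predictive densities satisfy $\mathrm E\{(p_0/q_i)(x_{N+1})\}^\lambda\le C$, $i=1,2$, and $\mathrm E\int|q_1-q_2|\le\pi$. Then $R(q_1)-R(q_2)=O(\pi^{\lambda/(1+\lambda)})$.*

**Proof.** Put $\alpha=\lambda/(1+\lambda)$. Since $\log(1+t)\le t^\alpha/\alpha$,

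$$\log\frac{q_1}{q_2}\le\frac1\alpha\Big(\frac{|q_1-q_2|}{p_0}\Big)^\alpha\Big(\frac{p_0}{q_2}\Big)^\alpha .$$

Apply Hölder's inequality, and then exchange $q_1$ and $q_2$. □

## 4. Risk evaluation

### 4.1. The normal mean model

In this subsection and the next, the model is $\mathrm N_d(\omega,I)$, $\omega\in\mathbb R^d$. Any known nonsingular covariance reduces to this case by a linear transformation. Put $z=x_{N+1}-\bar x$ and $\delta_u=\sum_iu_ix_i$. Then $z\sim\mathrm N_d(0,sI)$ is independent of all the $\delta_u$, and

$$Z_u=\frac{p(x_{N+1};\hat\omega_w)}{\hat p(x_{N+1})}=\exp\big(z^{\mathsf T}\delta_u-\tfrac12|\delta_u|^2\big),\qquad G_M=\mathrm E\log\mathrm E_wZ_u.$$

The gain does not depend on $\omega$.

**Proposition 4.** *Fix $C>0$. As $N\to\infty$, uniformly in $M\ge N$ and $1\le d\le CM$,*

$$G_M=\frac{d(2M-N-d)}{4NM^2}+O\Big(\frac d{MN^2}+N^{-12/5}\Big). \tag{2}$$

*For $M=N$, with $\gamma=d/N$,*

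$$G_N=\frac d{4N^3}\Big(N-d+\gamma^2+3\gamma-\frac53\Big)+O(N^{-12/5}). \tag{3}$$

**Proof.** Let $A=s\mathbf 1\mathbf 1^{\mathsf T}-I$, of size $k\times k$. Integrate first over $z$ and then over the sample, one coordinate at a time. For fixed weights with $\|AQ\|<1$, this gives

$$\mathrm E\prod_{a=1}^kZ_{u_a}=\det(I-AQ)^{-d/2}=e^F,\qquad F=\frac d2\sum_{l\ge1}\frac{\operatorname{tr}(AQ)^l}l. \tag{4}$$

*Truncation.* Let $\mathcal E=\{U\le2/M\}$. By Lemma 1(a), $\pi=\Pr(\mathcal E^c)=O(N^{-\infty})$. Write

$$\mathrm E_wZ_u=(1-\pi)Z+Z',\qquad Z=\mathrm E_w(Z_u\mid\mathcal E),\quad Z'=\mathrm E_w(Z_u1_{\mathcal E^c}).$$

By symmetry, $\mathrm E(u\mid\mathcal E)=0$. Jensen's inequality gives $\log Z\ge-\frac12\mathrm E_w(|\delta_u|^2\mid\mathcal E)$, and hence

$$\mathrm EZ^{-1}\le(1-2/M)^{-d/2}=O(1).$$

In particular $\log^-Z=O_*(1)$. From (4) with $k=1$, the bound $U\le1$ and Lemma 1(c),

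$$\mathrm EZ'\le\mathrm E(e^{d\epsilon U}1_{\mathcal E^c})=O(\pi^{1/2}).$$

Also $\mathrm E\log(1+Z'/Z)\le2(\mathrm EZ'\,\mathrm EZ^{-1})^{1/2}$. Therefore $G_M=\mathrm E\log Z+O(N^{-\infty})$.

*Moments.* The moment $\mathrm EZ^k$ is the conditional expectation of $e^F$ given that all $k$ weight vectors lie in $\mathcal E$. On that event $F$ is bounded, and $F=F_0+F_1+F_2+O_*(N^{-5/2})$, where

$$F_0=\frac d2\sum_{l=1}^3\frac{\tau^l}l\operatorname{tr}A^l,\qquad F_1=\frac d2\operatorname{tr}\{(A+\tau A^2)\Theta\},\qquad F_2=\frac d4\operatorname{tr}(A\Theta)^2.$$

Since $\operatorname{tr}A=k\epsilon$, we have $F_0=O(N^{-1})$. Lemma 1 gives $F_1=O_*(N^{-1/2})$ and $F_2=O_*(N^{-2})$. It also shows that $F_1$ is centred, with cumulants $\kappa_l=O(N^{1-l})$.

Expand $e^F$ to fourth order. The conditioning can be removed from the resulting polynomial moments at a cost of $O(N^{-\infty})$. We obtain

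$$\mathrm EZ^k=1+\Lambda+\tfrac12\Lambda^2+O(N^{-5/2}),\qquad\Lambda=F_0+\mathrm EF_2+\tfrac12\kappa_2+\tfrac16\kappa_3. \tag{5}$$

We now evaluate $\Lambda$ with error $O(N^{-3})$. First,

$$\operatorname{tr}A^l=(sk-1)^l+(k-1)(-1)^l.$$

The off-diagonal entries of $A+\tau A^2$ equal $\beta=s+\tau s(sk-2)$, and its diagonal entries are $O(N^{-1})$. By Lemma 1(a) and (b), the diagonal entries contribute $O(N^{-3})$ to $\kappa_2$ and $\kappa_3$. Thus, with error $O(N^{-3})$ in each formula,

$$\mathrm EF_2=\frac{dk(k-1)}{4NM^2},\qquad\kappa_2=\binom k2\frac{d^2\beta^2n}{(NM)^2},\qquad\kappa_3=\binom k2\frac{d^3}{NM^4}+\binom k3\frac{6d^3}{N^2M^3}.$$

With these substitutions, $\Lambda$ is a polynomial in $k$ of degree at most four that vanishes at $k=0$. So $\Lambda^2$ does not contribute to the derivative at zero. Apply Lemma 2 to (5), with $l=5$ and $m=25$. This gives $G_M=\Lambda'(0)+O(N^{-12/5})$, where

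$$\begin{aligned}\Lambda'(0)={}&\frac d2\Big\{\tau\epsilon-\tau^2\Big(\frac12+\epsilon\Big)+\tau^3\Big(\frac23+\epsilon\Big)\Big\}-\frac d{4NM^2}\\&-\frac{d^2s^2(1-2\tau)^2n}{4N^2M^2}-\frac{d^3}{12NM^4}+\frac{d^3}{3N^2M^3}.\end{aligned}$$

The leading terms give (2). When $M=N$ we have $\tau=\epsilon(1-\epsilon)$, and

$$\Lambda'(0)=\frac{d\epsilon^2}4-\frac{5d\epsilon^3}{12}-\frac{d^2\epsilon^3(1-3\epsilon)}4+\frac{d^3\epsilon^5}4+O(N^{-3}).$$

This is (3). □

For larger dimensions we need an upper bound, which we state for arbitrary weights. Let $\nu$ be any law, not depending on the data, on $\{u\in\mathbb R^N:\sum_iu_i=0\}$. Let $G(\nu)$ be the gain of $\int p(\cdot\,;\bar x+\delta_u)\,\nu(\mathrm du)$. Negative weights are allowed.

In an orthonormal basis of this hyperplane, $\delta_u=X^{\mathsf T}u$, where $X$ is an $n\times d$ standard normal matrix independent of $z$. The variables

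$$\xi=Xz/|z|\sim\mathrm N_n(0,I),\qquad W=|z|^2/s\sim\chi^2_d$$

are independent. For $t\ge0$ and $0\le\theta\le\epsilon$, define

$$\varphi(t)=t-\log(1+t),\qquad v=\frac{tU}{1+t+U},\qquad\Phi_\theta=\frac t2(|\xi|^2-n)+\frac\theta2(W-d).$$

This choice of $\Phi_\theta$ is suggested by Dicker's (2014) estimator of a regression noise variance, which combines $|z|^2$ and $|Xz|^2$.

**Lemma 5.** *For every integrable function $\Phi$ of $(X,z)$,*

$$G(\nu)\le\mathrm E\Phi+\log\int\mathrm E(Z_ue^{-\Phi})\,\nu(\mathrm du). \tag{6}$$

*Whenever the expression in braces below is positive,*

$$\mathrm E(Z_ue^{-\Phi_\theta})=e^{n\varphi(t)/2+d\theta/2}(1+v)^{1/2}\{1+\theta+sv-(\epsilon-\theta)U\}^{-d/2}. \tag{7}$$

**Proof.** Inequality (6) is Jensen's inequality. For (7), note that $z^{\mathsf T}\delta_u=|z|\xi^{\mathsf T}u$ and $|\delta_u|^2=(\xi^{\mathsf T}u)^2+U\chi^2_{d-1}$, where the last variable is independent of $(\xi,z)$. Hence

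$$\mathrm E(Z_ue^{-t|\xi|^2/2}\mid z)=\frac{\exp[sWU/\{2(1+t+U)\}]}{(1+t)^{(n-1)/2}(1+t+U)^{1/2}(1+U)^{(d-1)/2}}.$$

Multiply by $e^{tn/2-\theta(W-d)/2}$ and integrate over $W$. The identities $U(1+U)/(1+t+U)=U-v$ and $(1+t)(1+U)/(1+t+U)=1+v$ then give (7). □

**Theorem 6.** *In the normal mean model, there is an $N_0$ such that, for every $N\ge N_0$ and every $d\ge1$,*

$$G_N>0\ \text{ if }\ d\le N+2,\qquad G_N<0\ \text{ if }\ d\ge N+3.$$

*Moreover, for each fixed $N\ge2$,*

$$\inf_dG_N=\lim_{d\to\infty}G_N=-\log(N^N/N!).$$

Thus, for large $N$, bagging dominates the estimative density up to dimension $N+2$ and is dominated by it in every higher dimension.

**Proof.** Suppose first that $d\le42N$. By (3),

$$4N^3G_N/d=N-d+\gamma^2+3\gamma-\tfrac53+O(N^{3/5}/d).$$

For large $N$, this is positive when $d\le N/2$. For $N/2\le d\le42N$, the error is uniformly $o(1)$ and the main term decreases in $d$. The main term tends to $1/3$ at $d=N+2$ and to $-2/3$ at $d=N+3$. This settles the range $d\le42N$.

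Now let $d\ge42N$ and $N\ge9$. Use Lemma 5 with $\theta=0$ and $t=9\epsilon$. Since $U\le1$, we have $v\ge3\epsilon U$. The expression in braces in (7) is then at least $1+2v/3\ge(1+v)^{2/3}$. Furthermore,

$$(1+v)^{1/2-d/3}\le(1+3\epsilon U)^{-d/4}\le e^{-d\epsilon U/2}\le e^{-21U}.$$

Since $\varphi(t)\le t^2/2$, it follows that

$$G_N\le\frac{81}{4N}+\log\mathrm Ee^{-21U}=-\frac3{4N}+O(N^{-2}).$$

This bound does not involve $d$, so the first assertion is proved.

For the second assertion, put $\pi_0=\Pr(u=0)=N!/N^N$. Using $\log(1+t)\le2\sqrt t$, we have

$$0\le G_N-\log\pi_0\le2\pi_0^{-1/2}\sum_{u\ne0}\mathrm EZ_u^{1/2}.$$

The sum is finite. Each term equals $\{1+(2-s)U/4\}^{-d/2}$ and tends to zero as $d\to\infty$. □

### 4.2. Optimal weights in the normal mean model

The parametric bootstrap predictive density is $\mathrm N_d(\bar x,sI)$. Its gain is $d\varphi(\epsilon)/2\sim d/(4N^2)$. The next theorem determines how much of this gain can be obtained by reweighting the observations.

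**Theorem 7.** *In the normal mean model, for every sequence $d=d_N\ge1$, as $N\to\infty$,*

$$\sup_\nu G(\nu)\sim G_{N+d}\sim\frac d{4N(N+d)}.$$

The supremum includes all resample sizes, subsampling and the Bayesian bootstrap.

**Proof.** The assertion about $G_{N+d}$ follows from (2), because $d/(N+d)\ge1/(N+1)$. It remains to bound $G(\nu)$ from above. Fix $\eta>0$.

Lemma 5 with $t=0$ and $\theta=\epsilon$ gives $G(\nu)\le d/(4N^2)$. If $d<\eta N$, this is at most $(1+\eta)d/\{4N(N+d)\}$.

Now suppose that $d\ge\eta N$. Set

$$\theta=\frac1{N+d},\qquad\alpha=\epsilon-\theta,\qquad t=(1+4\eta)\alpha,\qquad\Phi=\Phi_\theta+\frac\alpha2(W-d-\eta d)_+ .$$

For large $N$, we have $(1+4\eta)(1-1/d)\ge1+2\eta+t$. Hence

$$(1-1/d)v\ge\alpha U\qquad\text{for }U\le2\eta. \tag{8}$$

We claim that, for large $N$ and every $u$,

$$2\log\mathrm E(Z_ue^{-\Phi})\le n\varphi(t)+d\varphi(\theta). \tag{9}$$

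If $U\le2\eta$, use $\Phi\ge\Phi_\theta$. By (8), the expression in braces in (7) is at least

$$(1+\theta)(1+v/d)\ge(1+\theta)(1+v)^{1/d},$$

which gives (9).

If $U>2\eta$, use $\Phi\ge\Phi_\epsilon-\alpha\eta d/2$. Formula (7), with $\epsilon$ in place of $\theta$, bounds the left-hand side of (9) by

$$n\varphi(t)+d\varphi(\epsilon)+\alpha\eta d-(d-1)\log(1+v).$$

The quantity $v$ increases with $U$ and is at most $t=O(1/N)$. So (8) at $U=2\eta$ shows that $(d-1)\log(1+v)\ge\frac32\alpha\eta d$ for large $N$. Also $\varphi(\epsilon)\le\varphi(\theta)+\alpha\epsilon\le\varphi(\theta)+\alpha\eta/2$ for large $N$. This proves (9).

Finally,

$$\mathrm E\Phi\le\frac{\alpha\,\mathrm E(W-d)^4}{2(\eta d)^3}=O(N^{-2}).$$

By (6) and (9), uniformly in $\nu$,

$$G(\nu)\le\frac{Nt^2+d\theta^2}4+O(N^{-2})\le\frac{(1+4\eta)^2d}{4N(N+d)}+O(N^{-2}).$$

In this range of $d$, the main term is of order $1/N$. Since $\eta$ is arbitrary, the theorem follows. □

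### 4.3. Product models

We return to $M=N$. Each observation now consists of $d$ independent blocks, so that

$$p(x;\omega)=\prod_{j=1}^df(x^j;\omega_j),\qquad\omega_j\in\Omega\subset\mathbb R^r.$$

The block model is fixed, and likelihoods are maximized over $\Omega$. Put $\ell=\log f$. We make two assumptions.

**(A1)** The set $\Omega$ is compact and convex. The density $f$ is positive and identifiable, and $\ell$ is four times continuously differentiable in the parameter near $\Omega$. All true values $\omega_j$ lie in a compact set $\Omega_0\subset\operatorname{int}\Omega$, on which the Fisher information $g$ is positive definite.

**(A2)** A function $B(x)\ge1$ bounds all partial derivatives of $\ell$ of orders one to four on $\Omega$, and $\sup_{\omega\in\Omega}\mathrm E_\omega e^{cB}<\infty$ for some $c>0$.

Let $G_{N,j}$ be the gain from bagging block $j$ alone. Then $\sum_jG_{N,j}$ is the gain obtained by resampling each block independently.

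**Theorem 8.** *Assume (A1) and (A2), and fix $C>0$. Uniformly in $2\le d\le CN$ and in the true values,*

$$G_N=\sum_{j=1}^dG_{N,j}-\frac{r^2d(d-1)}{4N^3}\{1+O(N^{-1/4})\}.$$

**Proof.** All bounds below are uniform over $\Omega_0$. When working with a single block, we drop its index. We then write $\omega_0$ for its true value, $f_0$ for its density, and $y$ for its future observation.

*Step 1: the weighted MLE.* Fix a probability vector $w$. Consider the centred sums

$$\sum_iw_i\{\partial\ell(x_i;\omega)-\mathrm E\,\partial\ell(x_i;\omega)\},$$

where $\partial$ is any partial derivative of order one, two or three. Let $\Xi$ be their largest absolute value over $\omega\in\Omega$. The Marcinkiewicz–Zygmund inequality and the Sobolev embedding $W^{1,m}(\Omega)\subset C(\Omega)$, $m>r$, give $\Xi=O_*(|w|)$.

By (A1) and compactness, the divergence from $f_0$ to $f(\cdot\,;\omega)$ is at least a constant times $|\omega-\omega_0|^2$. Comparing the weighted likelihoods at $\hat\omega_w$ and $\omega_0$ therefore gives $|\hat\omega_w-\omega_0|=O(\Xi)$.

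Let $T(x)$ collect the centred first and second derivatives of $\ell$ at $\omega_0$, let $\dot\ell$ be the score there, and put $T_w=\sum_iw_iT(x_i)$. Then

$$\hat\omega_w-\omega_0=g^{-1}\sum_iw_i\dot\ell(x_i)+\Pi(T_w)+O(\Xi^3), \tag{10}$$

where $\Pi$ is a quadratic map with bounded non-random coefficients. For small $\Xi$, this follows by expanding the score equation. Otherwise it holds trivially.

*Step 2: localization.* Let $\tilde\omega_w=\hat\omega_w$ if $|\hat\omega_w-\omega_0|\le\eta$, and let $\tilde\omega_w=\omega_0$ otherwise. Expansion (10) also holds for $\tilde\omega_w$. The ratio $L_w=f(y;\tilde\omega_w)/f_0(y)$ lies between $e^{-\sqrt r\eta B(y)}$ and $e^{\sqrt r\eta B(y)}$. Only finitely many moments of these bounds are needed below, and we fix $\eta$ so small that they are finite. For variables involving $y$, the symbol $O_*$ now refers to those finitely many norms.

We check that replacing $\hat\omega_w$ by $\tilde\omega_w$ changes the risks by $O(N^{-\infty})$. The probability that any block is altered is $O(N^{-\infty})$. So is the expected $L^1$ distance between the two bagged densities.

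For either bagged density $q$, Jensen's inequality gives $\log(p_0/q)\le\sum_jV_j$. Here $V_j$ is the $\mathrm E_w$-average of the log-likelihood ratio between the true and fitted densities of block $j$. The $V_j$ are independent, and $\mathrm EV_j=O(1/N)$. Also $|V_j|\le B(y^j)D_j$, where $D_j$ is bounded, independent of $y^j$, and $O_*(N^{-1/2})$. For a small fixed $\lambda>0$,

$$\mathrm Ee^{\lambda V_j}\le1+\lambda\mathrm EV_j+\lambda^2\mathrm E(V_j^2e^{\lambda|V_j|})=1+O(1/N).$$

Thus $\mathrm E(p_0/q)^\lambda=O(1)$, and Lemma 3 applies. The same argument applies to each block separately, and to the estimative density.

*Step 3: one block.* Put $\bar L=\mathrm E_wL_w$, $\rho_w=L_w/\bar L$ and $h_w=\rho_w-1$. Let $\psi(x,y)=\dot\ell(x)^{\mathsf T}g^{-1}\dot\ell(y)$. For fixed $w$, (10) gives

$$L_w=1+\lambda_1(w)+\lambda_2(w)+O_*(|w|^3),\qquad\lambda_1(w)=\sum_iw_i\psi(x_i,y).$$

Here $\lambda_2(w)$ is a quadratic form in $T_w$ whose coefficients are functions of $y$. Since $|w|^2\ge1/N$,

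$$h_w=\zeta_w+e_w,\qquad\zeta_w=\sum_iu_i\psi(x_i,y)=O_*(|w|),\qquad e_w=O_*(|w|^2). \tag{11}$$

Take $k\le4$ independent weight vectors $w^{(1)},\dots,w^{(k)}$, and abbreviate $h_{w^{(a)}}$ to $h_a$, and similarly for $\zeta$ and $e$. Let $\mathrm E_0$ integrate over the sample and $y$ only. Define

$$c=\mathrm E_0\prod_{a=1}^k(1+h_a)-1.$$

We claim that

$$\mathrm Ec=0,\qquad|c|=O\Big(\sum_a|w^{(a)}|^2\Big),\qquad c=r\sum_{a<b}Q_{ab}+O_*(N^{-2}). \tag{12}$$

The first statement follows from $\mathrm E_wh_w=0$. The second follows from (11) and $\mathrm E_0\zeta_w=0$. For the third, expand the product, and recall that $|w|^2=O_*(1/N)$.

The variables $\psi(x_i,y)$ are orthogonal, each with squared norm $r$. Let $Y$ be any variable that does not depend on $w^{(1)}$. Then $\mathrm E_0(\zeta_1Y)=u_1^{\mathsf T}\beta$, where $\beta_i=\mathrm E_0\{\psi(x_i,y)Y\}$. Bessel's inequality gives $|\beta|^2\le r\,\mathrm E_0Y^2$. Rosenthal's inequality, applied to the $N$ draws, shows that the $L^m$ norm of $u_1^{\mathsf T}\beta$ in $w^{(1)}$ is $O(|\beta|/N)$.

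Taking $Y=e_2$ and $Y=h_2h_3$, we find that $\mathrm E_0(\zeta_1e_2)$ and $\mathrm E_0(\zeta_1h_2h_3)$ are $O_*(N^{-2})$. Together with (11), this yields

$$\mathrm E_0h_1h_2=rQ_{12}+O_*(N^{-2}),\quad\mathrm E_0h_1h_2h_3=O_*(N^{-2}),\quad\mathrm E_0h_1h_2h_3h_4=O_*(N^{-2}).$$

It remains to treat a single factor. Since $\mathrm E_0(L_w-\bar L)=0$,

$$\mathrm E_0h_w=\mathrm E_0\{(L_w-\bar L)(1/\bar L-1)\}.$$

The variable $\bar L$ is symmetric in the observations, and $\sum_iu_i=0$. Hence $\mathrm E_0\{\zeta_w(1/\bar L-1)\}=0$. Moreover $1/\bar L-1=-\lambda_1(\bar w)+O_*(1/N)$, so

$$\mathrm E_0h_w=-\mathrm E_0\big[\{\lambda_2(w)-\mathrm E_w\lambda_2\}\lambda_1(\bar w)\big]+O(|w|^4).$$

By independence and centring, $\mathrm E_0\{\lambda_2(w)\lambda_1(\bar w)\}$ is a bounded constant times $|w|^2/N$. Thus $\mathrm E_0h_w=O(|w|^4)$, and (12) is proved.

*Step 4: all blocks.* Let $Z=\mathrm E_w\prod_j\rho_{j,w}$. This is the ratio of the localized bagged density to the product of its block marginals. By Step 2,

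$$G_N-\sum_jG_{N,j}=\mathrm E\log Z+O(N^{-\infty}).$$

The blocks are independent given the weights, so $\mathrm EZ^k=\mathrm E\prod_j(1+c_j)$. Put $S=\sum_j|c_j|$. By (12) and Lemma 1, $S=O_*(dN^{-3/2})$ and $\mathrm Ee^{2S}=O(1)$. The terms of degree at least three in the product have total absolute value at most $S^3e^S$. Therefore

$$\mathrm EZ^k=1+\sum_{j<j'}\mathrm Ec_jc_{j'}+O(d^3N^{-9/2})=1+\binom d2\binom k2\frac{r^2}{N^3}+O(d^2N^{-7/2}).$$

Finally, Jensen's inequality and $\log\rho\ge\rho-1-(\rho-1)^2/\rho$ give

$$\log^-Z\le\sum_j\mathrm E_w(h_{j,w}^2/\rho_{j,w})=O_*(d/N).$$

Lemma 2, with $l=2$ and $m=14$, now gives

$$\mathrm E\log Z=-\frac{r^2d(d-1)}{4N^3}+O(d^2N^{-13/4}).\qquad\square$$

**Corollary 9.** *Assume (A1) and (A2), and suppose that the block model satisfies (1) uniformly on $\Omega_0$. If $d/N\to\gamma\in(0,\infty)$ and $d^{-1}\sum_jH(\omega_j)\to H$, then*

$$NG_N\to\frac\gamma8\,(H-2r^2\gamma).$$

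*Hence bagging eventually lowers the risk if $\gamma<H/(2r^2)$, and eventually raises it if $\gamma>H/(2r^2)$.*

**Proof.** Substitute (1) for each $G_{N,j}$ in Theorem 8. □

## 5. Examples

**Example 1** *Exponential families.* Let the block be a regular minimal exponential family with statistic $t(x)$, in its mean parametrization. Let $\Omega$ be a compact convex subset of the open mean space. Then (A1) and (A2) hold, with $B$ a multiple of $1+|t|$. We verify the uniformity required in Corollary 9.

Use the localized estimators of Step 2. Put $\tilde\omega=\tilde\omega_{\bar w}$, $\tilde f=f(\cdot\,;\tilde\omega)$, $f^*=\mathrm E_wf(\cdot\,;\tilde\omega_w)$ and $\delta=\tilde\omega_w-\tilde\omega$. Outside an event of probability $O(N^{-\infty})$, we have $\tilde\omega=N^{-1}\sum_it(x_i)$ and $\delta=\sum_iu_it(x_i)$. Hence

$$\mathrm E_w\delta=O_*(N^{-\infty}),\qquad\mathrm E_w\delta\delta^{\mathsf T}=g^{-1}/N+O_*(N^{-3/2}).$$

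Taylor expansion gives

$$v:=\frac{f^*}{\tilde f}-1=\frac1{2N}\,\frac{g^{ab}\partial_a\partial_bf_0}{f_0}+O_*(N^{-3/2}).$$

The mixture connection vanishes in these coordinates, so $\mathrm Ev^2=H(\omega_0)/(4N^2)+O(N^{-5/2})$.

Next, $\mathrm Ev=\mathrm E\int(f_0/\tilde f-1)(f^*-\tilde f)$. Expand $f_0/\tilde f-1$ in powers of $\omega_0-\tilde\omega$. The linear term is affine in $t(y)$, so its integral is linear in $\mathrm E_w\delta$ and is negligible. The remaining terms contribute $H(\omega_0)/(4N^2)+O(N^{-5/2})$. Thus, uniformly on $\Omega_0$,

$$\mathrm E\log(1+v)=\mathrm Ev-\tfrac12\mathrm Ev^2+O(N^{-3})=\frac{H(\omega_0)}{8N^2}+O(N^{-5/2}).$$

Corollary 9 therefore gives the following critical ratios. The normal and Poisson values of $H$ are those found by Fushiki *et al.* (2005).

| Block | $r$ | $H$ | Critical $d/N$ |
|---|---|---|---|
| Normal, unknown mean and variance | 2 | 6 | $3/4$ |
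| Poisson | 1 | 2 | $1$ |
| Exponential | 1 | 4 | $2$ |
| Binomial with $K$ trials | 1 | $2(1-1/K)$ | $1-1/K$ |

**Example 2** *Bernoulli blocks.* Here $f^*$ is itself a Bernoulli density, with parameter $\tilde\omega+\mathrm E_w\delta$. Hence $G_{N,j}=O(N^{-\infty})$. By Theorem 8, for large $N$, bagging raises the risk for every $2\le d\le CN$.

## 6. Discussion

In a product model, bagging has two effects. It improves each block by an amount determined by curvature. It also makes the predicted blocks dependent, because they share one resample. The first effect is linear in $d$ and the second is quadratic, and they balance when $d$ is of order $N$. If the block structure is known, separate resampling removes the second effect.

In the normal mean model, the best remedy based on a shared data-independent reweighting is to draw more than $N$ observations. Even this has a limit. By Theorem 7, the best gain is asymptotically $1/(4N)$ when $d/N\to\infty$, whereas the gain of the parametric bootstrap grows linearly in $d$.

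Several questions remain. The constant $N_0$ in Theorem 6 is not explicit, and we have not determined whether the boundary $N+2$ is correct for every $N\ge2$. Theorem 7 is proved only for the normal mean model. Theorem 8 does not cover models without product structure, such as the normal model with an unknown covariance matrix. All the results concern the exact bootstrap average, so the effect of using finitely many resamples remains to be studied.

## References

Aitchison, J. (1975) Goodness of prediction fit. *Biometrika*, **62**, 547–554.

Breiman, L. (1996) Bagging predictors. *Machine Learning*, **24**, 123–140.

Buja, A. and Stuetzle, W. (2006) Observations on bagging. *Statist. Sinica*, **16**, 323–351.

Dicker, L.H. (2014) Variance estimation in high-dimensional linear models. *Biometrika*, **101**, 269–284.

El Karoui, N. and Purdom, E. (2018) Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.*, **19**(5), 1–66.

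Fushiki, T. (2005) Bootstrap prediction and Bayesian prediction under misspecified models. *Bernoulli*, **11**, 747–758.

Fushiki, T. (2010) Bayesian bootstrap prediction. *J. Statist. Plann. Inference*, **140**, 65–74.

Fushiki, T., Komaki, F. and Aihara, K. (2004) On parametric bootstrapping and Bayesian prediction. *Scand. J. Statist.*, **31**, 403–416.

Fushiki, T., Komaki, F. and Aihara, K. (2005) Nonparametric bootstrap prediction. *Bernoulli*, **11**, 293–307.

Harris, I.R. (1989) Predictive fit for natural exponential families. *Biometrika*, **76**, 675–684.

Huggins, J.H. and Miller, J.W. (2019) Robust inference and model criticism using bagged posteriors. arXiv:1912.07104.

Huggins, J.H. and Miller, J.W. (2023) Reproducible parameter inference using bagged posteriors. arXiv:2311.02019.

Joag-Dev, K. and Proschan, F. (1983) Negative association of random variables with applications. *Ann. Statist.*, **11**, 286–295.

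Komaki, F. (1996) On asymptotic properties of predictive distributions. *Biometrika*, **83**, 299–313.

Malzahn, D. and Opper, M. (2003) An approximate analytical approach to resampling averages. *J. Mach. Learn. Res.*, **4**, 1151–1173.

McDiarmid, C. (1989) On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pp. 148–188. Cambridge: Cambridge University Press.

Mézard, M., Parisi, G. and Virasoro, M.A. (1987) *Spin Glass Theory and Beyond*. Singapore: World Scientific.

Patil, P., Du, J.-H. and Kuchibhotla, A.K. (2023) Bagging in overparameterized learning: risk characterization and risk monotonization. *J. Mach. Learn. Res.*, **24**. arXiv:2210.11445.
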